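# Optimal Column-Based Matrix Reconstruction from One Projection Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Guruswami and Sinop that, for $r\geqslant k$, every matrix $X\in\mathbb R^{m\times n}$ has $r$ columns whose span approximates it within a factor $\sqrt{\frac{r+1}{r+1-k}}$ of the best rank-$k$ error in Frobenius norm. The proof uses one identity between weighted sums of orthogonal projections. Two traces of this identity give the bound. Read as a recurrence, the same identity finds the columns deterministically in $O(rnm^\omega)$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. Symmetric polynomials, characteristic polynomials and majorization are not needed. We also recover the matching lower bound, and exact volume sampling in $O(rnm^2)$ operations.

## 1 Introduction

Let $X\in\mathbb R^{m\times n}$, and let $u_1,\dots,u_m$ be orthonormal eigenvectors of $XX^T$ with eigenvalues $\sigma_1\geqslant\dots\geqslant\sigma_m$. A closest matrix to $X$ of rank at most $k$ is

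$$X_{(k)}=\sum_{i\leqslant k}u_iu_i^TX .$$

In column-based reconstruction, the vectors $u_i$ must be replaced by a set $C$ of actual columns of $X$. Write $X_C^\Pi$ for the orthogonal projection onto the span of those columns, and $X_C^\perp=I-X_C^\Pi$. The question is how large $C$ must be for $\|X_C^\perp X\|_F$ to approach $\|X-X_{(k)}\|_F$.

Guruswami and Sinop [11] answered it with the following two theorems, both of which we reprove in full.

THEOREM 1.1. *Let $X\in\mathbb R^{m\times n}$ and $1\leqslant k\leqslant r\leqslant n$. A deterministic algorithm using $O(rnm^\omega)$ arithmetic operations finds a set $C$ of $r$ columns with*

$$\|X-X_C^\Pi X\|_F^2\leqslant\frac{r+1}{r+1-k}\,\|X-X_{(k)}\|_F^2 .\tag{1.1}$$

*Conversely, if $r=o(n)$, there is an $n\times n$ matrix of rank greater than $k$ for which every set of $r$ columns has squared error at least $\left(1+\frac kr-o(1)\right)\|X-X_{(k)}\|_F^2$.*

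So for ratio $1+\varepsilon$, any $r\geqslant k/\varepsilon+k-1$ suffices, and $r\geqslant(1-o(1))k/\varepsilon$ is necessary. This is the sense in which [11] shows the trade-off to be tight up to lower order terms. The running time stated there has an additional factor $\log m$.

THEOREM 1.2. *Let $m\leqslant n$ and $1\leqslant r\leqslant\operatorname{rank}X$. With $O(rnm^2)$ arithmetic operations one can draw a set $C$ of $r$ columns with probability proportional to $\det(X_C^TX_C)$. This set satisfies (1.1) in expectation, for every $k\leqslant r$.*

**1.1 Relation to previous work.** The distribution in Theorem 1.2 is the *volume sampling* of Deshpande, Rademacher, Vempala and Wang [6], who proved the existence bound for $r=k$. The established route to Theorem 1.1 has three stages.

1. Express the expected error through sums of principal minors, and identify these sums with elementary symmetric polynomials $e_j(\sigma)$. The result is $(r+1)e_{r+1}(\sigma)/e_r(\sigma)$ [6].
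2. Bound this ratio. In [11] this is done by Schur-concavity and majorization.
3. Derandomize, following Deshpande and Rademacher [5]. Each candidate column in each round is scored by calling a fast characteristic polynomial algorithm [2, Section 16.6].

Later treatments such as [3, 9] work with the same ratio. The shortest version of this route that we know replaces stage 2 by a count: each monomial of $e_{r+1}$ occurs at least $r+1-k$ times in $e_r\sum_{i>k}\sigma_i$. This directly extends the argument of [6], and related counts appear in [8]. It leaves stages 1 and 3 as they are. Our proof never passes from minors to polynomials in the eigenvalues, and one lemma serves all three stages (Figure 1).

| Proof | Link to the spectrum | Inequality | Scoring the columns |
|---|---|---|---|
| This work | Lemma 3.1 | A trace of Lemma 3.1 | Lemma 3.1 as a recurrence |
| Counting, with [5] | Principal minors and $e_j(\sigma)$ | Counting monomials | Characteristic polynomial algorithm |
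| [11], with [5] | Principal minors and $e_j(\sigma)$ | Schur-concavity, majorization | Characteristic polynomial algorithm |

Figure 1: Ingredients of three proofs of the upper bound in Theorem 1.1.

Several of our ingredients are known. The expected projection under volume sampling has a formula in terms of symmetric polynomials, from which Lemma 3.1 can be deduced; see Xiang, Xie and Zhang [14, Lemma 2.2], who build on Rodomanov and Kropotov [13]. The recurrence (3.3) is that of Faddeev and LeVerrier [12]. We also recall such a recurrence for volume-weighted projections in work of Entezari, Banerjee and Kalantari on block Kaczmarz methods, although we have not verified that reference.

Our selection and sampling rules are those of [5], evaluated differently. Faster implementations based on the SVD appear in [4, 5]. The lower bound uses the matrix of Deshpande and Vempala [7] and the outline of [11], with Cauchy–Schwarz in place of the determinant and eigenvalue calculations.

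Our contribution is to take the projection identity as the starting point, verify it directly, and derive both the sharp bound and the algorithms from it.

**1.2 Our Techniques.** With weights $w(C)=\det(X_C^TX_C)$, the identity is

$$\sum_{|C|=r}w(C)\,XX^TX_C^\perp=\sum_{|S|=r+1}w(S)\,X_S^\Pi .\tag{1.2}$$

The trace of the left side is the weighted sum of the reconstruction errors. The right side is a nonnegative combination of projections of rank $r+1$, so discarding any $k$ directions preserves at least a fraction $\frac{r+1-k}{r+1}$ of its trace. If we discard $u_1,\dots,u_k$, each error on the left drops to at most $\|X-X_{(k)}\|_F^2$. This gives (1.1). A similar use of projections produces the same constant in the analysis of the Frequent Directions sketch [10].

Section 3 proves (1.2), and Section 4 takes the two traces. The algorithms are in Section 5 and the lower bound is in Section 6.

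## 2 Preliminaries and Notation

Sets $C$ and $S$ range over subsets of $[n]=\{1,\dots,n\}$. Column $i$ of $X$ is $X_i$, the submatrix with columns in $C$ is $X_C$, and $X_i^\perp$ stands for $X_{\{i\}}^\perp$. Put

$$w(C)=\det(X_C^TX_C),\qquad d_j=d_j(X)=\sum_{|C|=j}w(C),\qquad N_j=\sum_{|C|=j}w(C)\,X_C^\perp ,$$

with $w(\emptyset)=1$ and $X_\emptyset^\perp=I$.

We need only one fact about determinants. Subtracting a multiple of one column of $X_C$ from another leaves $w(C)$ unchanged, so $w(C)$ is the product of the squared lengths of the Gram–Schmidt vectors of $X_C$, taken in any order. In particular $w(C)\geqslant0$, with strict inequality exactly when the columns are independent, and

$$w(C\cup\{i\})=w(C)\,X_i^TX_C^\perp X_i\qquad(i\notin C).\tag{2.1}$$

Arithmetic operations, comparisons and uniform draws from $[0,1]$ have unit cost. A product of two $m\times m$ matrices costs $O(m^\omega)$.

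## 3 Identity on weighted sums of projections

LEMMA 3.1. *For every $j\geqslant0$,*

$$XX^TN_j=\sum_{|S|=j+1}w(S)\,X_S^\Pi .$$

*Proof.* For each set $S$ we claim that

$$\sum_{i\in S}w(S\setminus\{i\})\,X_iX_i^TX_{S\setminus\{i\}}^\perp=w(S)\,X_S^\Pi .\tag{3.1}$$

Both sides annihilate every vector orthogonal to the columns of $X_S$. Both sides also send $X_\ell$ to $w(S)X_\ell$ for $\ell\in S$: on the left only the term $i=\ell$ survives, and (2.1) evaluates it. These vectors together span $\mathbb R^m$, which proves (3.1).

Now sum (3.1) over $|S|=j+1$. The left side becomes $\sum_{|C|=j}\sum_{i\notin C}w(C)X_iX_i^TX_C^\perp$. Since $X_i^TX_C^\perp=0$ for $i\in C$, we may let $i$ range over $[n]$, and the sum is $XX^TN_j$. ∎

Taking the trace in Lemma 3.1 gives

$$\mathsf{Tr}(XX^TN_j)=(j+1)\,d_{j+1},\tag{3.2}$$

because $X_S^\Pi$ has rank $|S|$ whenever $w(S)>0$. The right side of the lemma equals $d_{j+1}I-N_{j+1}$, so

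$$N_0=I,\qquad N_{j+1}=\frac{\mathsf{Tr}(XX^TN_j)}{j+1}\,I-XX^TN_j .\tag{3.3}$$

## 4 Bound on the reconstruction error

For $0\leqslant r\leqslant\operatorname{rank}X$, let $\Phi_r(X)$ be the average error under volume sampling. By (3.2),

$$\Phi_r(X)=\sum_{|C|=r}\frac{w(C)}{d_r}\,\|X_C^\perp X\|_F^2=\frac{\mathsf{Tr}(XX^TN_r)}{d_r}=(r+1)\frac{d_{r+1}}{d_r}.\tag{4.1}$$

THEOREM 4.1. *If $1\leqslant k\leqslant r\leqslant\operatorname{rank}X$, then*

$$\Phi_r(X)\leqslant\frac{r+1}{r+1-k}\,\|X-X_{(k)}\|_F^2 .$$

*Proof.* Let $Q=I-\sum_{i\leqslant k}u_iu_i^T$, so that $QX=X-X_{(k)}$. The projection $Q$ commutes with $XX^T$, so $QXX^T=(QX)(QX)^T$. Hence every $C$ satisfies

$$\mathsf{Tr}(QXX^TX_C^\perp)=\|X_C^\perp QX\|_F^2\leqslant\|X-X_{(k)}\|_F^2 .$$

Every $S$ of size $r+1$ with $w(S)>0$ satisfies

$$\mathsf{Tr}(QX_S^\Pi)=r+1-\sum_{i\leqslant k}\|X_S^\Pi u_i\|^2\geqslant r+1-k .$$

Multiplying Lemma 3.1 by $Q$ and taking the trace therefore gives

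$$(r+1-k)\,d_{r+1}\leqslant\mathsf{Tr}(QXX^TN_r)\leqslant d_r\,\|X-X_{(k)}\|_F^2 .$$

Substitute this into (4.1). ∎

*Remark.* The same average bound holds in the model of [1, 7], where the approximation must have rank at most $k$. Orthogonality of row spaces gives $\|X-X_C^\Pi X_{(k)}\|_F^2=\|X-X_{(k)}\|_F^2+\|X_C^\perp X_{(k)}\|_F^2$. Multiplying Lemma 3.1 by $I-Q$ and taking the trace shows that the last term has average at most $kd_{r+1}/d_r\leqslant\frac{k}{r+1-k}\|X-X_{(k)}\|_F^2$.

## 5 Column selection and volume sampling algorithms

We may assume $\operatorname{rank}X\geqslant r$. Indeed, at most $r$ steps of Gram–Schmidt, each pivoting on a nonzero residual column, test this in $O(rnm)$ operations. If the test fails, the pivots span all the columns, and any $r$-set containing them has error zero.

---

**Algorithm 1** `Select`$(X,r)$.

**Input:** $X\in\mathbb R^{m\times n}$ and $1\leqslant r\leqslant\operatorname{rank}X$.

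**Output:** A set of $r$ column indices.

**Procedure:**

1. For $s\leftarrow r$ down to $1$:

   (a) Compute $N_{s-1}$ and $N_s$ for the current $X$ by (3.3).

   (b) For all $i$, set $a_i\leftarrow X_i^TN_sX_i$ and $b_i\leftarrow X_i^TN_{s-1}X_i$.

   (c) Among the indices with $b_i>0$, choose $i$ minimizing $a_i/b_i$.

   (d) $X\leftarrow X_i^\perp X$.

2. Return the chosen indices.

---

THEOREM 5.1. *`Select`$(X,r)$ returns a set $C$ of $r$ columns with $\|X_C^\perp X\|_F^2\leqslant\Phi_r(X)$. It uses $O(rnm^2+r^2m^\omega)$ operations, which is $O(rnm^\omega)$.*

*Proof of Correctness.* Consider a round that starts with $d_s(X)>0$, as the first one does. All $a_i,b_i$ are nonnegative, and by (3.2),

$$\sum_i a_i=(s+1)\,d_{s+1}(X),\qquad\sum_i b_i=s\,d_s(X)>0 .$$

So step (c) is well defined. Take any $i$ with $b_i>0$, so that $X_i\neq0$, and put $Y=X_i^\perp X$. Then

$$X_i^TN_jX_i=\sum_{|C|=j,\ i\notin C}w(C\cup\{i\})=\|X_i\|^2\,d_j(Y).\tag{5.1}$$

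The first equality is (2.1). For the second, start Gram–Schmidt at $X_i$, and note that $Y_i=0$. In particular $d_{s-1}(Y)>0$, as the next round requires. For the minimizing index $i$,

$$\Phi_{s-1}(Y)=s\,\frac{a_i}{b_i}\leqslant s\,\frac{\sum_\ell a_\ell}{\sum_\ell b_\ell}=\Phi_s(X).$$

A chosen column becomes zero and is never chosen again. The updates (d) perform Gram–Schmidt on the chosen columns, so in terms of the input $X$ the final matrix is $X_C^\perp X$. Chaining the $r$ inequalities gives $\|X_C^\perp X\|_F^2=\Phi_0(X_C^\perp X)\leqslant\Phi_r(X)$.

*Proof of Running Time.* In each round, forming $XX^T$ and performing (b)–(d) cost $O(nm^2)$. The recurrence takes at most $r$ products of $m\times m$ matrices. The last claim follows from $r\leqslant n$ and $\omega\geqslant2$. ∎

Theorems 4.1 and 5.1 prove the upper bound and running time in Theorem 1.1. For volume sampling we change a single step.

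*Proof of Theorem 1.2.* In step (c), draw $i$ with probability proportional to $b_i$. By (5.1), this probability is

$$\frac{\|X_i\|^2\,d_{s-1}(Y)}{s\,d_s(X)} .$$

Only independent columns can be drawn. Along any ordering of an independent $r$-set $C$, the factors $d_j$ telescope and the squared lengths multiply to $w(C)$. Each ordering thus has probability $w(C)/(r!\,d_r)$, and $C$ has probability $w(C)/d_r$. Theorem 4.1 bounds the expected error.

Since $r\leqslant m\leqslant n$, the running time follows if step (a) takes $O(m^3)$ operations once $B=XX^T$ is formed. For this we use Lanczos tridiagonalization [12], as follows. Start with any $z_1\neq0$. For $\ell<m$, let $P_\ell$ project onto the orthogonal complement of $z_1,\dots,z_\ell$. Set $z_{\ell+1}=P_\ell Bz_\ell$, or take any nonzero column of $P_\ell$ if that vector vanishes. Each step, including the rank-one update of $P_\ell$, costs $O(m^2)$.

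The columns of $Z=(z_1,\dots,z_m)$ are nonzero and orthogonal, and $Bz_\ell\in\operatorname{span}(z_1,\dots,z_{\ell+1})$. Hence the symmetric matrix $Z^TBZ$ is tridiagonal, and so is $T=Z^{-1}BZ=(Z^TZ)^{-1}Z^TBZ$. Running (3.3) with $T$ in place of $XX^T$ produces $Z^{-1}N_jZ$ at cost $O(m^2)$ per step. Conjugating the last two matrices back costs $O(m^3)$. ∎

## 6 Lower bound on the number of columns

LEMMA 6.1. *Let $1\leqslant k\leqslant r<n$ with $k$ dividing $n$, and let $\delta>0$. There is a matrix $X$ with $n$ independent columns such that every set $C$ of $r$ columns satisfies*

$$\frac{\|X_C^\perp X\|_F^2}{\|X-X_{(k)}\|_F^2}\geqslant\frac{n-r}{n-k}\left(1+\frac{k}{r+k\delta}\right).$$

*Proof.* Split $[n]$ into groups $G_1,\dots,G_k$ of size $p=n/k$. Take orthonormal vectors $f_1,\dots,f_k,v_1,\dots,v_n$, and set

$$X_j=\delta^{-1/2}f_g+v_j\qquad(j\in G_g).$$

Replacing each column by the mean of its group gives a matrix of rank $k$ at squared distance $n(1-1/p)$ from $X$. Thus $\|X-X_{(k)}\|_F^2\leqslant n-k$.

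Let $C_g=C\cap G_g$ and $r_g=|C_g|$. For $j\in G_g\setminus C$ and any coefficients $c_i$, the coordinates along $v_j$, $f_g$ and $v_i$ for $i\in C_g$ give

$$\Big\|X_j-\sum_{i\in C}c_iX_i\Big\|^2\geqslant1+\frac1\delta\Big(1-\sum_{i\in C_g}c_i\Big)^2+\sum_{i\in C_g}c_i^2\geqslant1+\frac1{\delta+r_g}.$$

The last step is Cauchy–Schwarz applied to $1=\big(1-\sum_{C_g}c_i\big)+\sum_{C_g}c_i$. Sum over $j\notin C$, and use $\sum_g(\delta+r_g)^{-1}\geqslant k^2/(r+k\delta)$:

$$\begin{aligned}
\|X_C^\perp X\|_F^2&\geqslant n-r+\sum_g\Big(\frac{p+\delta}{\delta+r_g}-1\Big)\\
&\geqslant n-r+\frac{k(n+k\delta)}{r+k\delta}-k=(n-r)\Big(1+\frac{k}{r+k\delta}\Big).\qquad∎
\end{aligned}$$

For general $n$ and $r=o(n)$, apply the lemma with $n'=k\lfloor n/k\rfloor=(1-o(1))n$ columns and $\delta=1/n$. Append $n-n'$ zero columns, which are of no use to any selection. Writing the columns in an orthonormal basis of an $n$-dimensional space containing them gives an $n\times n$ matrix with ratio at least $1+k/r-o(1)$. This completes the proof of Theorem 1.1.
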